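# On the accuracy of the computed search space in sketched GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke, Carson, and Ma bound the backward error of sketched GMRES by a multiple of $u\tau$, where $u$ is the unit roundoff and $\tau$ measures the coefficients of the solution in the computed Krylov basis $\hat B$. We ask whether this loss of accuracy comes from the solver or is already present in the range of $\hat B$. We show that it is present in the range. If the errors in the basis recurrence are random and nondegenerate, then with high probability *every* vector $\hat By$ has a residual of order at least $u\|y\|$, even when the recurrence coefficients are chosen adaptively. Hence sketched GMRES without regularization is quasi-optimal at every iteration, provided that the errors of its least squares stage lie below this level. For normal matrices and a class of recurrences, we then determine the exponents of the residual, of $\kappa(\hat B)$, and of $\tau$ as $u\to0$. We find that $\tau$ peaks exactly when the basis becomes numerically singular, and that its subsequent decrease, which has been observed but not explained, is caused by rounding errors.

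## 1 Introduction

We study the finite precision behavior of sketched GMRES (sGMRES) [12] for a nonsingular system
$$Ax=b,\qquad A\in\mathbb R^{n\times n}.$$
The method builds a non-orthogonal Krylov basis by a short recurrence and extracts an approximation $\hat x^{(k)}\approx\hat B_{1:k}\hat y^{(k)}$ from a sketched least squares problem.

The basis often becomes numerically singular. This is a recognized weakness of the method [7], and it is commonly avoided by ending the cycle [8, 12]. Yet Güttel and Simunec [9] observed that convergence can continue well past that point. Burke, Carson, and Ma [3] proved, at a so-called key dimension and for a numerically nonsingular basis, that the backward error is $O(u)\tau_k$, where
$$\tau_k=\|\hat B_{1:k}\|\,\|\hat y^{(k)}\|/\|\hat x^{(k)}\|.$$
They also observed that $\tau_k$ can decrease after the basis has become numerically singular, and left this unexplained.

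The analysis in [3] takes the computed basis as given, and all rounding terms in its bound come from later steps. One might therefore hope to remove $\tau_k$ by performing those steps more accurately. This leads to our question: *how accurate is the best vector in the computed search space?* That is, how large is
$$\rho_k=\min_y\|b-A\hat B_{1:k}y\|\,?$$

Theorem 1 shows that random errors in the recurrence force $\|b-A\hat By\|\ge\mu\|y\|$ for all $y$, with $\mu$ proportional to the size of these errors. Theorem 2 deduces that sGMRES attains $\rho_k$ up to a constant, with no key dimension and no assumption on $\kappa(\hat B)$. Both results apply to general matrices and every truncation size. Theorem 3 determines $\rho_k$ and $\tau_k$ asymptotically for normal matrices, and Theorem 4 verifies its hypothesis for truncated Arnoldi with truncation size one.

Random perturbations are known to lift the small singular values of a *fixed* matrix; see [14] for Gaussian perturbations and [5, 11] for stochastic rounding. These results do not apply to a Krylov basis, where every error is propagated into all later columns and also changes the recurrence coefficients. The closest precedent for Theorem 3 is the analysis of Fourier extensions computed by a truncated SVD [1], which also exhibits a precision-dependent breakpoint followed by slower convergence. The use of Green's functions for Krylov methods in exact arithmetic is classical [6].

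We write $X_j$ for the $j$th column of $X$ and $X_{1:k}$ for its first $k$ columns. The 2-norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|p\|_K=\max_K|p|$. Singular values are in decreasing order, and hats mark computed quantities. We take $x^{(0)}=0$ and scale so that $\|A\|\le1=\|b\|$. We abbreviate $\hat B=\hat B_{1:m}$ and $r_y=b-A\hat By$, padding $y\in\mathbb R^k$ with zeros when $k<m$.

Section 2 describes the algorithm and the error model. Section 3 analyzes the computed search space, and Section 4 derives the convergence curve. Section 5 treats specific recurrences, and Section 6 gives two examples.

## 2 Sketched GMRES in finite precision

One cycle of sGMRES consists of three steps.

1. Generate $B_1,\dots,B_m$ by a short recurrence. Truncated Arnoldi orthogonalizes $AB_j$ against the last $t<m$ vectors and normalizes the result.
2. Solve $\min_y\|Sb-SAB_{1:k}y\|$ by a QR factorization.
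3. Form $x^{(k)}=B_{1:k}y^{(k)}$.

We assume that $S$ is an $\epsilon$-subspace embedding, that is,
$$(1-\epsilon)\|v\|^2\le\|Sv\|^2\le(1+\epsilon)\|v\|^2\quad\text{for all }v\in\operatorname{range}[b,A\hat B].\tag{1}$$

**Step 1: The basis.** Let $J$ be the $m\times m$ matrix with ones on the superdiagonal and zeros elsewhere. The computed basis satisfies
$$\hat BR-A\hat BJ=be_1^\top+F+E,\tag{2}$$
where the upper triangular matrix $R$ holds the coefficients actually used and $F+E$ holds the local errors. The random part is
$$F=\sum_{l=1}^N\xi_l\,e_{i(l)}e_{j(l)}^\top .$$
The positions $(i(l),j(l))$ are deterministic. The $\xi_l$ are martingale differences for a filtration $(\mathcal F_l)$, with deterministic bounds $|\xi_l|\le\omega_l$. For each position $(i,j)$, summing over the indices $l$ at that position, we assume $\sum\omega_l^2\le\omega^2$ and define
$$s_{ij}=\sum\mathbb E[\xi_l^2\mid\mathcal F_{l-1}].$$
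The matrices $R$ and $E$ may depend on the $\xi_l$ in any way.

Fix $1\le d<n$, $0<\delta\le1$, $\beta\ge1$, and $\Lambda>2$. We call a run *regular* if

- each column of $R$ has at most $t$ nonzero off-diagonal entries, $\|R\|\le\Lambda-2$, and $\|\hat B\|\le\beta$;
- the $d$ smallest of the $nm$ numbers $s_{ij}$ have sum at least $\delta^2$;
- $\|E\|_F\le\delta/8$.

For truncated Arnoldi, the columns of $R$ and $\hat B$ have norm at most about one, and each row of $R$ has at most $t+1$ nonzero entries. We may thus take $\Lambda=O(\sqrt{t+1})$ and $\beta=O(\sqrt m)$. The model covers two situations.

*Stochastic rounding.* The errors of the individual operations in the products $A\hat B_j$, the vector updates, and the scalings are martingale differences [4]. Errors in inner products only change $R$. The variance condition is then a hypothesis on the run. Some such hypothesis is necessary, since a run may commit no rounding errors at all.

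*Any rounding mode, with dithering.* Add an independent, uniformly random $\pm\omega$ to every entry of every basis vector before normalizing it, and put all rounding errors into $E$. Then $\delta=\omega\sqrt d$. Regularity is automatic if $\delta$ is at least $8\sqrt m$ times the worst-case rounding error of one step.

**Steps 2 and 3: The solver.** We use worst-case bounds. The assumptions of [3, Section 4] combine to give
$$\begin{gathered}\hat y^{(k)}=\arg\min_y\|Sb+\Delta g-(SA\hat B_{1:k}+\Delta C)y\|,\qquad \hat x^{(k)}=\hat B_{1:k}\hat y^{(k)}+\Delta x,\\ \|\Delta g\|\le\varepsilon,\qquad\|\Delta C\|\le\varepsilon\beta,\qquad\|\Delta x\|\le\varepsilon\beta\|\hat y^{(k)}\|.\end{gathered}\tag{3}$$
Here $\Delta C$ includes the error in forming $A\hat B_{1:k}$. The number $\varepsilon$ is the unit roundoff of these operations times a low degree polynomial in the dimensions and $\|S\|$.

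## 3 Accuracy of the computed search space

We first show that a martingale whose variance is spread over many directions is unlikely to end near the origin. Related small-ball estimates appear in [10].

**Lemma 1.** *Let $Y_0,v_1,\dots,v_N\in\mathbb R^d$ be deterministic, with $\sum_l\omega_l^2v_lv_l^\top\preceq\omega^2I$. Put $Y=Y_0+\sum_l\xi_lv_l$ and $V=\sum_l\|v_l\|^2\,\mathbb E[\xi_l^2\mid\mathcal F_{l-1}]$. Then*
$$\mathbb P\bigl(V\ge\delta^2,\ \|Y\|\le\delta/2\bigr)\le\exp\bigl(-\delta^2/(54\omega^2)\bigr).$$

*Proof.* By rescaling, we may assume $\omega_l=\omega=1$. Let $Y_l$ and $V_l$ be the partial sums, and define
$$Q_l=\tfrac18\Bigl(I+\sum_{i>l}v_iv_i^\top\Bigr)^{-1},\qquad a=v_l^\top Q_lv_l,\qquad \phi=v_l^\top Q_lY_{l-1}.$$
Then $\|v_l\|^2/16\le a\le1/8$. The Sherman–Morrison formula gives $Q_l-Q_{l-1}=8Q_lv_lv_l^\top Q_l/(1+8a)$, so
$$Y_l^\top Q_lY_l\ge Y_{l-1}^\top Q_{l-1}Y_{l-1}+4\phi^2+2\phi\xi_l+a\xi_l^2.$$
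Write $\mathbb E'$ for expectation conditional on $\mathcal F_{l-1}$. Hoeffding's lemma gives $\mathbb E'e^{-4\phi\xi_l}\le e^{8\phi^2}$. Since $e^{-x}\le1-7x/8$ on $[0,1/4]$, we also have $\mathbb E'e^{-2a\xi_l^2}\le\exp(-\frac74a\,\mathbb E'\xi_l^2)$. By the Cauchy–Schwarz inequality,
$$\mathbb E'e^{-2\phi\xi_l-a\xi_l^2}\le\exp\bigl(4\phi^2-(V_l-V_{l-1})/20\bigr).$$
Thus $\exp(V_l/20-Y_l^\top Q_lY_l)$ is a supermartingale with initial value at most one. On the event in question, its final value is at least $\exp(\delta^2/20-\delta^2/32)\ge\exp(\delta^2/54)$. Markov's inequality completes the proof. ∎

We can now bound the residual of every vector in the computed space. The idea is that the operator on the left of (2) is bounded. Its inverse may amplify the errors greatly, but it cannot shrink them by more than a factor $\Lambda$.

**Theorem 1.** *Outside an event of probability at most*
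$$\exp\Bigl(m(t+2)\log\frac{17m^2\beta\Lambda}{\delta}-\frac{\delta^2}{54\omega^2}\Bigr),$$
*every regular run satisfies $\sigma_{\min}(\hat B)\ge\delta/(8\Lambda)$ and*
$$\|b-A\hat By\|\ge\mu\|y\|\quad\text{for all }y\in\mathbb R^m,\qquad \mu=\frac{\sigma_{d+1}(A)\,\delta}{8\Lambda}.\tag{4}$$

*Proof.* Choose $P\in\mathbb R^{d\times n}$ with orthonormal rows that are orthogonal to $x=A^{-1}b$ and lie in the span of the first $d+1$ right singular vectors of $A$. Then
$$\|A(x-\hat By)\|\ge\sigma_{d+1}(A)\|P\hat By\|.$$
It therefore suffices to prove $\|P\hat Bz\|\ge\delta/(8\Lambda)$ for all unit vectors $z$.

We first discretize $R$, to remove its dependence on $F$. Let $\gamma=\delta/(8m\beta)$. In a regular run, replace each diagonal entry and each nonzero off-diagonal entry of $R$ by a nearest odd multiple of $\gamma$. The resulting matrix $R'$ is nonsingular, with $\|R'-R\|_F\le m\gamma$ and $\|R'\|\le\Lambda-1$. Equation (2) becomes
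$$\hat BR'-A\hat BJ=be_1^\top+F+E',\qquad\|E'\|_F\le\delta/4.\tag{5}$$
Each column of $R'$ is described by $t+1$ row indices and $t+1$ values, and there are at most $\Lambda/\gamma$ possible values, including zero. Hence $R'$ lies in a deterministic set of at most $(8m^2\beta\Lambda/\delta)^{m(t+1)}$ such matrices. We also fix a $\delta/(8\beta\Lambda)$-net of the unit sphere of $\mathbb R^m$ with at most $(17\beta\Lambda/\delta)^m$ points.

Fix one matrix $R'$ from this set and one net point $z$. On $\mathbb R^{n\times m}$ with the Frobenius inner product, define
$$\mathcal L(X)=XR'-AXJ,\qquad\mathcal T(X)=PXz.$$
The map $\mathcal L$ is invertible, since $\mathcal L(X)$ determines $X$ column by column. Also $\|\mathcal L\|\le\Lambda$ and $\mathcal T\mathcal T^*=I_d$. Consequently,
$$\Gamma=\mathcal T\mathcal L^{-1}(\mathcal T\mathcal L^{-1})^*\succeq\Lambda^{-2}I_d,$$
and $\mathcal U=\Gamma^{-1/2}\mathcal T\mathcal L^{-1}$ satisfies $\mathcal U\mathcal U^*=I_d$.

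We apply Lemma 1 to $Y=\mathcal U(be_1^\top+F)$, with $v_l=\mathcal U(e_{i(l)}e_{j(l)}^\top)$. Its hypothesis holds because $\sum\omega_l^2v_lv_l^\top\preceq\omega^2\mathcal U\mathcal U^*$. Moreover,
$$V=\sum_{i,j}\|\mathcal U(e_ie_j^\top)\|^2s_{ij}.$$
The weights in this sum lie in $[0,1]$ and add up to $d$, so $V\ge\delta^2$ in a regular run. By a union bound, outside an event of the stated probability, a regular run has $\|Y\|>\delta/2$ for every pair $(R',z)$.

For the matrix $R'$ that belongs to the run, (5) now gives
$$\|P\hat Bz\|=\|\Gamma^{1/2}(Y+\mathcal UE')\|\ge\delta/(4\Lambda)$$
at every net point. Passing to an arbitrary unit vector loses at most $\delta/(8\Lambda)$. ∎

**Remark 1.** Take $d=\lfloor n/2\rfloor$. Suppose that $\omega=O(u/\sqrt n)$ and that all but $d/2$ of the $s_{ij}$ are of order $u^2/n$. Then $\delta$ is of order $u$, and the failure probability is exponentially small in $n$ once $n$ exceeds a constant times $m(t+2)\log(m/u)$. In this situation the computed basis never has a condition number much beyond $1/u$. Only the median singular value of $A$ enters (4).

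Inequality (4) says that the residual already contains a penalty on $\|y\|$. The least squares problem therefore needs no further regularization.

**Theorem 2.** *Assume (1), (3), (4), and $\|\hat B\|\le\beta$. Suppose that $\theta=3\varepsilon\beta/\mu<\sqrt{1-\epsilon}$, and put*
$$C=\frac{\sqrt{1+\epsilon}+\theta}{\sqrt{1-\epsilon}-\theta}.$$
*Then, for every $k\le m$,*
$$\|r_{\hat y^{(k)}}\|\le C\rho_k,\qquad\tfrac23\rho_k\le\|b-A\hat x^{(k)}\|\le\tfrac43C\rho_k,\qquad\|\hat y^{(k)}\|\le C\rho_k/\mu.\tag{6}$$

*Proof.* For every $y$, (4) gives $\|y\|\le\|r_y\|/\mu$. Since $\mu\le1\le\beta$, it also gives $1\le\|r_y\|+\beta\|y\|\le2\beta\|r_y\|/\mu$. Hence $\|\Delta g-\Delta Cy\|\le\theta\|r_y\|$.

By (1), the objective in (3) lies between $(\sqrt{1-\epsilon}-\theta)\|r_y\|$ and $(\sqrt{1+\epsilon}+\theta)\|r_y\|$. This proves the first inequality, and the last follows from (4). The middle pair follows from $\|A\Delta x\|\le\frac\theta3\|r_{\hat y^{(k)}}\|$ and $\theta<1$. ∎

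**Remark 2.** Once the residual is below $1/2$, we have $\|\hat x^{(k)}\|\ge1/2$ and hence
$$\tau_k\le2C\beta\rho_k/\mu.$$
Since $\rho_k$ is nonincreasing, $\tau_k$ lies under a falling envelope. Furthermore, no other way of selecting a vector from the range of $\hat B_{1:k}$, in any precision, improves on sGMRES by more than the factor $4C/3$.

**Remark 3.** The condition on $\theta$ asks that the solver errors be smaller than the random errors in the basis by a factor of order $\beta\Lambda/\sigma_{d+1}(A)$. This factor is independent of $u$ and of $\kappa(\hat B)$. The condition can be met by dithering, or by using guard digits in Steps 2 and 3. We do not prove it for undithered computations in one precision.

## 4 Convergence with a numerically singular basis

We now determine $\rho_k$ and $\tau_k$. Consider a sequence of problems with $u\to0$. Put $L=\log(1/u)$ and $m=\lfloor\bar qL\rfloor$, where $\bar q$ is an arbitrary positive constant. We write $X\lesssim X'$ if $X\le e^{o(L)}X'$, uniformly in any indices, vectors, or polynomials involved. We write $X\approx X'$ if both directions hold.

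Let $K$ be a fixed compact connected subset of the closed unit disc, with more than one point and with connected complement. We assume that $K$ is symmetric about the real axis and that $0\notin K$. Let $g$ be the Green's function of its complement with pole at infinity, extended continuously by zero on $K$. Bernstein's lemma [13, Theorem 5.5.7] states that
$$|p(z)|\le e^{kg(z)}\|p\|_K\quad(\deg p\le k),\qquad\lim_{k\to\infty}\frac1k\log\sup_{\deg p\le k}\frac{|p(z)|}{\|p\|_K}=g(z).\tag{7}$$
By symmetry, restricting to real polynomials changes the supremum by at most a factor of two. We make two assumptions.

**(A1)** $A$ is normal, its spectrum lies in $K$, and $\|p\|_K\lesssim\|p(A)b\|$ for $\deg p\le m$.

**(A2)** $\|F+E\|_F\lesssim u$ and $\beta\lesssim1$, and the conclusions of Theorems 1 and 2 hold with $\mu\gtrsim u$ and bounded $C$.

For a continuum, $g(z)=O(\operatorname{dist}(z,K)^{1/2})$. By (7) and Cauchy's estimate, the inequality in (A1) therefore holds if every point of $K$ is within $o(L^{-2})$ of an eigenvalue that has a unit eigenvector $v$ with $|v^*b|\gtrsim1$.

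Assumption (A2) holds with probability tending to one for dithered truncated Arnoldi with fixed $t$, if $n\ge L^3$ and both $n$ and $\|S\|$ are polynomially bounded in $L$. It suffices to take $d=n-1$ and to let $\delta$ be $u$ times a large enough power of $L$.

The recurrence enters through one set. Define
$$G(z)=(R-zJ)^{-1},\qquad f_y(z)=e_1^\top G(z)y.$$
Without errors, (2) would give $\hat By=f_y(A)b$. Let $\Omega\supset K$ be a compact convex set with interior, symmetric about the real axis. We say that the recurrence has *limit region* $\Omega$ if
$$\max_{z\in\Omega}\|G(z)\|\lesssim1\qquad\text{and}\qquad\|y\|\lesssim\|f_y\|_\Omega.\tag{8}$$
We exclude the degenerate cases $\Omega=K$ and $0\in\partial\Omega$, and put $g^*=\max_\Omega g>0$.

For $q,\ell\ge0$, define
$$M(q,\ell)=\log\max\bigl\{|p(0)|:\ p\text{ real},\ \deg p\le q,\ \|p\|_K\le1,\ \|p\|_\Omega\le e^\ell\bigr\}.$$

**Lemma 2.** *The limit $\Psi(q,\ell)=\lim_{L\to\infty}M(qL,\ell L)/L$ exists. It is superadditive, concave, and nondecreasing in each variable. For $q>0$, the function $\Psi(q,\cdot)$ is strictly increasing on $[0,qg^*]$ and equals $qg(0)$ on $[qg^*,\infty)$.*

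*Proof.* The function $M$ is nondecreasing, and multiplying polynomials shows that it is superadditive. By (7), $0\le M(q,\ell)\le qg(0)$. The limit thus exists by Fekete's lemma. It is superadditive and homogeneous, hence concave. For $\ell\ge qg^*$, (7) shows that the constraint on $\Omega$ is redundant and that $\Psi(q,\ell)=qg(0)$.

Let $\ell<qg^*$. There are $c>0$ and a closed disc $D\subset\Omega\setminus(K\cup\{0\})$ on which $qg\ge\ell+c$. If $p$ is admissible for $M(qL,\ell L)$, then $\log|p|-qLg$ is subharmonic and nonpositive on the complement of $K$ in the Riemann sphere, and it is at most $-cL$ on $D$. Let $\varpi>0$ be the harmonic measure of $\partial D$ at $0$ in the complement of $K\cup D$. The maximum principle gives $\Psi(q,\ell)\le qg(0)-c\varpi$.

The concave function $\Psi(q,\cdot)$ thus attains its maximum over $[0,qg^*]$ only at the right endpoint. It is therefore strictly increasing there. ∎

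**Theorem 3.** *Assume (A1), (A2), and (8). For $0<q\le\bar q$, put $k=\lfloor qL\rfloor$ and*
$$\varphi(q)=\min\{qg^*,1\},\qquad\psi(q)=\min\{\Psi(q,1),1\}.$$
*Then*
$$\kappa(\hat B_{1:k})\approx u^{-\varphi(q)},\qquad\|b-A\hat x^{(k)}\|\approx\rho_k\approx u^{\psi(q)},\qquad\tau_k\approx u^{-\max\{\varphi(q)-\psi(q),\,0\}}.$$

*Proof.* The entry $G_{1j}$ is a polynomial of degree exactly $j-1$. As $y$ ranges over $\mathbb R^k$, the polynomial $f_y$ therefore ranges over all real polynomials of degree less than $k$. Likewise, $\pi_y(z)=1-zf_y(z)$ ranges over all real polynomials of degree at most $k$ with value one at zero. By (8), $\|y\|\approx\|f_y\|_\Omega$.

If $v^*A=\lambda v^*$, then (2) gives $v^*\hat B=v^*(be_1^\top+F+E)G(\lambda)$. Summing squares over an orthonormal eigenbasis, we obtain
$$\|\hat By-f_y(A)b\|\le\|F+E\|_F\max_K\|G\|\,\|y\|\lesssim u\|y\|.$$
Hence also $\|r_y-\pi_y(A)b\|\lesssim u\|y\|$. On the other hand, Theorem 1 gives $u\|y\|\lesssim\|\hat By\|$ and $u\|y\|\lesssim\|r_y\|$. Together with (A1), these estimates yield
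$$\|\hat By\|\approx\|f_y\|_K+u\|y\|,\qquad\|r_y\|\approx\|\pi_y\|_K+u\|y\|.\tag{9}$$
The first relation and (7) give $\sigma_{\min}(\hat B_{1:k})\approx u^{qg^*}+u$ and $\|\hat B_{1:k}\|\approx1$. This proves the formula for the condition number.

We turn to the residual. Since $0\notin\partial\Omega$, the maximum principle gives $1+\|y\|\approx1+\|\pi_y\|_\Omega$. Also, $\|\pi_y\|_K\le1/2$ implies $\|f_y\|_K\ge1/2$, and so $\|y\|\gtrsim1$. The second relation in (9) thus becomes
$$\|r_y\|\approx\max\{\|\pi_y\|_K,\ u\|\pi_y\|_\Omega,\ u\}.\tag{10}$$
By the definition of $M$, the minimum of the right-hand side is $\max\{e^{-M(qL,L)},u\}$. Hence $\rho_k\approx u^\psi$, and (6) gives the same estimate for the computed residual.

It remains to treat $\tau_k$. Let $\pi=\pi_{\hat y^{(k)}}$. Lemma 2 gives $\psi>0$, so the residual tends to zero. Since $\|A^{-1}\|$ is bounded, $\|\hat x^{(k)}\|\approx1$. By (6) and (10),
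$$\|\pi\|_K\lesssim u^\psi,\qquad\|\pi\|_\Omega\lesssim u^{\psi-1}.$$
In particular $\|\hat y^{(k)}\|\gtrsim1$, so $\tau_k\approx1+\|\pi\|_\Omega$. By (7) we also have $\|\pi\|_\Omega\lesssim u^{\psi-qg^*}$, and therefore $\|\pi\|_\Omega\lesssim u^{\psi-\varphi}$. This settles the case $\varphi\le\psi$.

Now let $\varphi>\psi$. Then $\psi=\Psi(q,1)=\Psi(q,\varphi)$. Suppose that $\|\pi\|_\Omega\le u^{\psi-\ell}$ along a subsequence, for some $0<\ell<\varphi$. A multiple $e^{-o(L)}u^{-\psi}\pi$ is then admissible for $M(qL,\ell L)$, so $\Psi(q,\ell)\ge\Psi(q,\varphi)$. Since $\varphi\le qg^*$, this contradicts Lemma 2. Hence $\|\pi\|_\Omega\approx u^{\psi-\varphi}$. ∎

**Remark 4.** Suppose that $g(0)<g^*$. The iteration then has two phases, separated by $q=1/g^*$, where $\kappa(\hat B_{1:k})$ reaches $1/u$.

- For $q\le1/g^*$, the residual is $e^{-kg(0)+o(L)}$, as for exact GMRES. The exponent of $\tau_k$ rises linearly to $1-g(0)/g^*$.
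- For $q>1/g^*$, we have $\psi(q)<qg(0)$, so the computed space is strictly worse than the Krylov space. The exponent of $\tau_k$ is the nonincreasing function $1-\psi(q)$, and $\rho_k\approx u\tau_k$.

Thus $u\tau_k$, the upper bound of [3], gives the order of the *best possible* residual throughout the second phase.

**Remark 5.** If $0\notin\Omega$, there is a real linear polynomial $p$ with $\|p\|_\Omega\le1<p(0)$. Its powers give $\Psi(q+q',1)\ge\Psi(q,1)+q'\log p(0)$. In the second phase, the exponent of $\tau_k$ then decreases strictly until it reaches zero, which happens at a finite $q$.

By contrast, suppose that all steps are exact and (8) holds. Then $\|\pi\|_K\approx e^{-kg(0)}$, and the last part of the proof gives $\tau_k\approx e^{k(g^*-g(0))}$ for every $q$, provided that $g(0)<g^*$. Without rounding errors, $\tau_k$ keeps growing.

## 5 Limit regions of short recurrences

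Condition (8) is easy to check for the Chebyshev recurrence
$$hB_{j+1}=(A-cI)B_j-\vartheta hB_{j-1},\qquad B_0=0,\quad B_1=b,$$
with fixed real coefficients, $h>0$, and $|\vartheta|<1$. Suppose that $K$ lies in the region $\Omega$ bounded by the ellipse $z=c+h(w+\vartheta/w)$, $|w|=1$. For $i\le j$ we have $G_{ij}=U_{j-i}/R_{ii}$, where
$$(1-\vartheta w^{-2})U_l=w^l-\vartheta^{l+1}w^{-l-2}.$$
The entries of $G$ are thus bounded on $\Omega$, and $y_j$ is the coefficient of $w^{j-1}$ in $(1-\vartheta w^{-2})f_y$. This proves (8).

Truncated Arnoldi selects its own region. For $t=1$, the recurrence is
$$h_j\hat B_{j+1}=(A-\alpha_jI)\hat B_j+\tilde O(u),\quad\alpha_j=\hat B_j^\top A\hat B_j+\tilde O(u),\quad\|\hat B_j\|=1+\tilde O(u),\tag{11}$$
with $h_0\hat B_1=b+\tilde O(u)$ and $h_j>0$. Here $\tilde O(u)$ denotes a quantity of norm $\lesssim u$.

Let $\Omega$ be the smallest disc containing $K$, with real center $c$ and radius $\gamma$. Its center is a convex combination $c=\sum_i\nu_i\zeta_i$ of finitely many points $\zeta_i\in K\cap\partial\Omega$, with all $\nu_i>0$. We fix such a combination.

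**Theorem 4.** *Let $A$ be normal with spectrum in $K$. Suppose that the $\zeta_i$ are not all real, and that each is an eigenvalue of $A$ with a unit eigenvector $v_i$ satisfying $|v_i^*b|\gtrsim1$. Then the recurrence (11) has limit region $\Omega$.*

The proof views the squared eigencomponents as a probability distribution, following Akaike [2]. It uses the cross entropy as a Lyapunov function, as is customary for multiplicative updates.

*Proof.* Define
$$a_j=\frac{\alpha_j-c}\gamma,\qquad x_i=\frac{\operatorname{Re}\zeta_i-c}\gamma,\qquad w_{ij}=|v_i^*\hat B_j|^2,\qquad D_j=-\sum_i\nu_i\log w_{ij}.$$
Then $\sum\nu_ix_i=0$ and $\chi=\sum\nu_i(1-|x_i|)>0$. Also $D_1=o(L)$, and $D_j\ge-1$ for small $u$.

Suppose that $D_j\le D_1+1$. Then $w_{ij}\gtrsim1$ for every $i$. Expanding the Rayleigh quotient in an eigenbasis gives $|a_j|\le1-w_{ij}(1-|x_i|)+\tilde O(u)$. Choosing a nonreal $\zeta_i$, we get $1-|a_j|\gtrsim1$. Next, (11) gives
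$$h_j^2=\|(A-cI)\hat B_j\|^2-\gamma^2a_j^2+\tilde O(u)\le\gamma^2(1-a_j^2)+\tilde O(u).$$
Hence $\eta_j=\log\bigl(\gamma^2(1-a_j^2)/h_j^2\bigr)\ge-\tilde O(u)$. Multiplying the recurrence by $v_i^*$ gives
$$h_j^2w_{i,j+1}=\gamma^2(1+a_j^2-2a_jx_i)\,w_{ij}\,(1+\tilde O(u)).$$
The function
$$H_j(x)=\log\frac{1+a_j^2-2a_jx}{1-a_j^2}$$
is concave on $[-1,1]$, and $H_j(-1)=-H_j(1)$. Therefore $H_j(x)\ge(1-|x|)H_j(0)+xH_j(1)$, and
$$D_j-D_{j+1}=\sum_i\nu_iH_j(x_i)+\eta_j+\tilde O(u)\ge\chi\log\frac{1+a_j^2}{1-a_j^2}+\eta_j-\tilde O(u).\tag{12}$$
The error terms are uniform in $j$, and $m\tilde O(u)\to0$. By induction, $D_j\le D_1+1$ for all $j\le m$.

Summing (12) over $j<m$ gives $\sum|\log(1-a_j^2)|+\sum|\eta_j|=o(L)$. In particular $\sum a_j^2=o(L)$, and the Cauchy–Schwarz inequality gives $\sum|a_j|=o(L)$. It follows that
$$\sum_j|\log(1\pm a_j)|=o(L),\qquad\sum_j|\log(h_j/\gamma)|=o(L).$$
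On $\partial\Omega$ we have $1-|a_j|\le|z-\alpha_j|/\gamma\le1+|a_j|$. Thus all entries
$$G_{ij}(z)=\frac1{h_{i-1}}\prod_{l=i}^{j-1}\frac{z-\alpha_l}{h_l},\qquad i\le j,$$
have modulus $\approx1$ there. The maximum principle gives the first part of (8). The second follows from the contour formula for the coefficients of a Newton expansion,
$$y_j=\frac1{2\pi\mathrm i}\oint_{\partial\Omega}\frac{f_y(z)\,dz}{(z-\alpha_j)G_{1j}(z)},$$
where we set $\alpha_m=c$. The formula applies because all $\alpha_j$ lie inside $\Omega$. ∎

## 6 Examples

Both examples use truncated Arnoldi with $t=1$, under the assumptions of Theorems 3 and 4. The values are evaluations of the formulas above, not experimental measurements.

### 6.1 A complete recovery

Let $K$ be the cross $[0.02,0.82]\cup(0.42+\mathrm i[-0.4,0.4])$. The disc $\Omega$ has center $0.42$ and radius $0.4$, so $0\notin\Omega$. The set $K$ is the preimage of $[-1,1]$ under $z\mapsto((z-0.42)/0.4)^2$. Hence
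$$g(0)=\tfrac12\operatorname{arcosh}(1.05^2)=0.224\ldots,\qquad g^*=\tfrac12\operatorname{arsinh}1=0.440\ldots.$$
The basis becomes numerically singular after about $2.27L$ iterations. At that point the residual is about $u^{0.51}$ and $\tau_k$ is about $u^{-0.49}$. By Remark 5, a further $O(L)$ iterations bring $\tau_k$ down to $u^{o(1)}$ and the residual to $u^{1+o(1)}$, without a restart.

### 6.2 A search space that contains no accurate solution

Let $A=(I+N)/\sqrt5$, where $N$ is skew-symmetric with $\|N\|=2$, and let $K=(1+\mathrm i[-2,2])/\sqrt5$. Then $\kappa(A)\le\sqrt5$, and exact GMRES reaches a residual of size $u$ in about $2.08L$ iterations.

The disc $\Omega$ has $K$ as a diameter. The origin lies on the axis of one of the two half-discs, at half the radius from the center. In this half-disc, the harmonic measure of the semicircle at the origin is $\frac4\pi\arctan\frac12<0.591$. The maximum principle applied to $\log|p|$ gives $\Psi(q,1)<0.591$ for every $q$. Therefore
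$$\rho_k\gtrsim u^{0.591}\qquad\text{for all }k=O(L).$$
Solving the unsketched least squares problem exactly would still lose more than forty percent of the digits.

## 7 Conclusions

When the errors in the recurrence are random and nondegenerate, the loss of accuracy measured by $\tau$ is a property of the computed search space. The same errors regularize the least squares problem, so that sGMRES remains quasi-optimal with a numerically singular basis. For normal matrices and recurrences with a limit region, the convergence curve is determined by an extremal problem on two sets, and $\tau_k\approx\max\{1,\kappa(\hat B_{1:k})\rho_k\}$. The condition number stops growing at $1/u$ while $\rho_k$ can continue to fall, which explains why $\tau_k$ decreases.

Two cases remain open. The analysis does not cover round-to-nearest arithmetic without dithering. Also, although Theorems 1 and 2 hold for every truncation size, we have identified the limit region of truncated Arnoldi only for $t=1$.
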